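\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\renewcommand{\S}{\mathcal S}
\newcommand{\del}{\mathrm{del}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\Rk}{\operatorname{Rk}}
\newcommand{\Syn}{\operatorname{Syn}}

\title{Minimum Synthesis Time for Single-Deletion Correcting Codes of Fixed Rate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In DNA data storage, the time needed to synthesize a code is the length of a
reference sequence that contains all codewords as subsequences. For fixed
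$q\geq3$, $A>0$ and $R\in(0,1)$, Li, Yu and Ge found, up to $O(1)$, the least
such time for $q$-ary codes of length $n$ and size $\lfloor Aq^{Rn}\rfloor$,
with and without the correction of one deletion. We give a short,
self-contained proof of their theorem, which also covers $q=2$. It rests on the
observation that a symbol skipped during the synthesis of a codeword can be
inserted into that codeword at no cost. Packing these insertions reduces the
problem with deletion correction to the problem without it, and the latter is
solved by one integral over a fixed circle. The proof needs no run statistics,
no entropy inequality and no uniform local limit theorem. In an appendix, we
also recover the bounds of Li, Yu and Ge for sublinear redundancy and fixed
$q\geq3$.
\end{abstract}

\section{Introduction}

Writing is the expensive step of DNA data storage. An array synthesizer offers
one nucleotide per cycle, in the order given by a reference sequence, and each
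growing strand takes or skips the offer. The strands that can be produced are
thus the subsequences of the reference. One would like a short reference to
support a large code, and preferably a code that corrects errors.

For codes without error correction, the problem is one of counting
subsequences. Hirschberg and Regnier \cite{HR} showed that the alternating
sequence has the most subsequences of every length. Lenz et al.\ \cite{Lenz}
applied this to synthesis, and sharp asymptotics for periodic references were
obtained in \cite{LMRS} by multivariate analytic combinatorics.

Deletion correction was added by Chrisnata et al.\ \cite{CKP}, who intersected
the subsequences of the quaternary alternating sequence with the codes of
Tenengolts \cite{Ten}. Lu et al.\ \cite{Lu} treated deletions caused by failed
cycles. Recently, Li, Yu and Ge \cite{LYG} fixed the code size $M$ and minimized
over all references. They write $\tau_q(n,M)$ for the minimum time of an
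unrestricted code and $\tau_q^{\del}(n,M)$ for that of a single-deletion
correcting code. Their main theorem \cite[Theorem 17]{LYG} gives both quantities
up to $O(1)$ when $M=\lfloor Aq^{Rn}\rfloor$, with $q\geq3$, $A>0$ and
$R\in(0,1)$ fixed.

The proof in \cite{LYG} has a combinatorial part and an analytic part. The first
packs deletion balls, bounds the average number of runs in a code by an entropy
argument, and transfers the result from length $n-1$ to length $n$. The second
derives a tail estimate from a quantitative local limit theorem, uniformly in a
tilting parameter that depends on the reference length. That estimate is then
inverted by successive approximation.

In this paper, we prove the same theorem, for every fixed $q\geq2$, by
simplifying both parts.
\begin{enumerate}
\item[(i)] We pack insertions of skipped symbols instead of deletions. For any
reference, one vector both identifies a subsequence and counts such insertions.
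Hence the count that defines $\tau_q$ already shows that few codewords have few
insertions, and no second estimate is needed. For $3\leq M\leq q^n$, we obtain
\[
\tau_q\Bigl(n,\frac{hM}{2q}\Bigr)\leq\tau_q^{\del}(n,M)\leq\tau_q(n,qnM),
\qquad h=\tau_q(n,M/2)-n.
\]
\item[(ii)] We choose the tilting parameter once, from the rate $R$. Dominated
convergence then shows that, in the relevant window, the number of subsequences
is asymptotically a geometric progression in the reference length. Such a
progression is inverted by taking a logarithm.
\end{enumerate}

The new step is the lower bound in (i). The upper bound is the pigeonhole
argument of \cite{CKP,LYG}. The estimate in (ii) is of the classical
Bahadur--Rao type \cite{BR}, and we prove it by the standard saddle-point
computation \cite[Chapter VIII]{FS}. We also include short proofs of two facts
that \cite{LYG} quotes, namely the extremality of the alternating sequence and
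the correcting property of differential VT codes. Thus, the proof of the main
theorem relies on no cited result.

Section \ref{sec:pre} sets up the model and proves the inequalities in (i).
Section \ref{sec:main} states the asymptotic results, Section \ref{sec:proof}
proves the main theorem, and Section \ref{sec:con} concludes. The Appendix,
which is not needed for the main theorem, treats the other code sizes studied in
\cite{LYG}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Throughout, $q,n\geq2$ are integers, $\Sigma_q=\{0,\ldots,q-1\}$ and
$[q]=\{1,\ldots,q\}$. The set of length-$n$ subsequences of a sequence $\S$ is
$\Sub_n(\S)$. For $\bm x\in\Sigma_q^n$, we put $\D_1(\bm x)=\Sub_{n-1}(\bm x)$.
A code $\C\subseteq\Sigma_q^n$ is \emph{single-deletion correcting} if the sets
$\D_1(\bm x)$ with $\bm x\in\C$ are pairwise disjoint. For $\bm w\in[q]^n$, we
write $\|\bm w\|=w_1+\cdots+w_n$, and for an integer $T$ we set
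\[
L_q(n,T)\triangleq\bigl|\{\bm w\in[q]^n:\|\bm w\|\leq T\}\bigr|.
\]
The \emph{alternating sequence} $\A_q$ has $(t-1)\bmod q$ in position $t\geq1$,
and $\A_{q,T}$ consists of its first $T$ symbols. Finally, $f_n\sim g_n$ means
$f_n/g_n\to1$.

\subsection{Problem Formulation}

\begin{definition}
For a real number $K>0$, let $\tau_q(n,K)$ be the least length of a sequence
$\S$ over $\Sigma_q$ with $|\Sub_n(\S)|\geq K$. For an integer $M\geq1$, let
$\tau_q^{\del}(n,M)$ be the least length of a sequence $\S$ over $\Sigma_q$ such
that $\Sub_n(\S)$ contains a single-deletion correcting code of size $M$. Either
value is $+\infty$ when there is no such $\S$.
\end{definition}

These are the quantities of \cite{LYG}. Allowing real $K$ only saves some
rounding.

\subsection{Tools and Basic Results}

\subsubsection{Rank Vectors}
We follow the leftmost embedding of a sequence in the reference and record how
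many different symbols are offered at each step.

\begin{definition}
Let $\S=S_1S_2\cdots$ and $\bm x\in\Sub_n(\S)$. Put $t_0=0$, and let the
\emph{cycle} $t_i$ of $x_i$ be the least $t>t_{i-1}$ with $S_t=x_i$. With
$B_i\triangleq\{S_t:t_{i-1}<t\leq t_i\}$, the \emph{rank vector} of $\bm x$ is
\[
\Rk_{\S}(\bm x)\triangleq(|B_1|,\ldots,|B_n|)\in[q]^n.
\]
\end{definition}

For the alternating reference, this is the vector of waiting times used in
\cite{Lenz,LYG}. For general words, the same encoding appears in
\cite[Section 4]{Ada}. Part (i) of the next lemma recovers the extremal result
of \cite{HR}, and part (ii) is the key to our lower bound.

\begin{lemma}\label{lem:rank}
Let $\S\in\Sigma_q^T$.
\begin{enumerate}
\item[(i)] The map $\Rk_{\S}$ is an injection from $\Sub_n(\S)$ into
$\{\bm w\in[q]^n:\|\bm w\|\leq T\}$. It is a bijection when $\S=\A_{q,T}$.
\item[(ii)] Every $\bm x\in\Sub_n(\S)$ has at least $\|\Rk_{\S}(\bm x)\|-n$
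distinct supersequences in $\Sub_{n+1}(\S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part (i), let $\bm w=\Rk_{\S}(\bm x)$. The symbol $x_i$ is the $w_i$th
distinct symbol to appear after position $t_{i-1}$, so $\bm w$ determines
$x_1,t_1,x_2,t_2,\ldots$ in turn. Summing $w_i\leq t_i-t_{i-1}$ gives
$\|\bm w\|\leq T$. In $\A_{q,T}$, any $q$ consecutive symbols are distinct, so
every $\bm w\in[q]^n$ with $\|\bm w\|\leq T$ is the rank vector of the
subsequence in positions $w_1,w_1+w_2,\ldots,\|\bm w\|$.

For part (ii), choose $i\in[n]$ and $a\in B_i\setminus\{x_i\}$, and insert $a$
just before $x_i$. The result is a subsequence of $\S$, because $a$ occurs
strictly between positions $t_{i-1}$ and $t_i$. It first differs from $\bm x$ in
position $i$, where it has the symbol $a$. Hence the $\sum_i(|B_i|-1)$ choices
of $(i,a)$ give distinct sequences.
\end{proof}

For example, if $\S=011201$ and $\bm x=21$, then the rank vector is $(3,2)$, and
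the three supersequences are $021$, $121$ and $201$.

\subsubsection{Single-deletion Correcting Codes}
For a sequence $\bm x$, let $\Syn(\bm x)$ be the sum of its cycles in $\A_q$.
The codes below are the differential VT codes of Nguyen, Cai and Siegel
\cite{NCS}, with the residues relabeled. The proof uses the fact, also exploited
in \cite{Lu}, that an insertion delays the later cycles by $0$ or $q$.

\begin{lemma}\label{lem:vt}
For every integer $a$, the code
$\{\bm x\in\Sigma_q^n:\Syn(\bm x)\equiv a\pmod{qn}\}$ is single-deletion
correcting.
\end{lemma}

\begin{proof}
Fix $\bm y\in\Sigma_q^{n-1}$ with cycles $t_1,\ldots,t_{n-1}$ in $\A_q$, and put
$u_i=t_i+q(n-i)$. Since $1\leq t_{i+1}-t_i\leq q$, we have
\[
0=t_0<t_1<\cdots<t_{n-1}<u_{n-1}\leq\cdots\leq u_1\leq u_0=qn.
\]
Let $\bm x$ arise by inserting a symbol after the first $i$ symbols of $\bm y$,
where $i$ is as large as possible for this $\bm x$. Let $t\in(t_i,t_i+q]$ be the
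cycle of the inserted symbol. If $i<n-1$, this symbol differs from $y_{i+1}$ by
the choice of $i$, so $t\neq t_{i+1}$. The later symbols keep their cycles if
$t<t_{i+1}$, and are all delayed by $q$ if $t>t_{i+1}$. Therefore,
\[
\Syn(\bm x)-\Syn(\bm y)=
\begin{cases}
t\in(t_i,t_{i+1}), & i<n-1,\ t<t_{i+1},\\
t\in(t_{n-1},u_{n-1}], & i=n-1,\\
t+q(n-1-i)\in(u_{i+1},u_i], & i<n-1,\ t>t_{i+1}.
\end{cases}
\]
These intervals are pairwise disjoint subsets of $(0,qn]$. Thus $\bm y$ and
$\Syn(\bm x)\bmod qn$ determine $i$ and $t$, and hence $\bm x$.
\end{proof}

\subsection{Bounds on $\tau_q^{\del}(n,M)$ in Terms of $\tau_q$}

We now bound $\tau_q^{\del}$ on both sides by values of $\tau_q$. As in
Levenshtein's packing argument \cite{Lev}, we discard the codewords whose balls
are small. We also use his observation that a code correcting one deletion
corrects one insertion.

\begin{theorem}\label{the:bound}
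Let $q,n\geq2$.
\begin{enumerate}
\item[(i)] For $0<K\leq q^n$, we have $\tau_q(n,K)=\min\{T:L_q(n,T)\geq K\}$.
\item[(ii)] For an integer $3\leq M\leq q^n$, put $h\triangleq\tau_q(n,M/2)-n$.
Then $h\geq1$ and
\[
\tau_q\Bigl(n,\frac{hM}{2q}\Bigr)\leq\tau_q^{\del}(n,M)\leq\tau_q(n,qnM).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:rank}(i), and it gives $h\geq1$ because
$L_q(n,n)=1<M/2$. If $L_q(n,T)\geq qnM$, then one of the $qn$ codes in Lemma
\ref{lem:vt} contains at least $M$ members of $\Sub_n(\A_{q,T})$. This is the
upper bound.

For the lower bound, let $\S\in\Sigma_q^T$, and let $\C\subseteq\Sub_n(\S)$ be a
single-deletion correcting code of size $M$. By part (i), fewer than $M/2$
vectors $\bm w\in[q]^n$ satisfy $\|\bm w\|<n+h$. The codewords have distinct
rank vectors, so by Lemma \ref{lem:rank}(ii) more than $M/2$ of them have at
least $h$ supersequences in $\Sub_{n+1}(\S)$. No such supersequence is shared by
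two codewords. Otherwise they would arise from it by deleting two different
positions, and deleting both would leave a common subsequence of length $n-1$.
Hence
\[
\frac{hM}{2}\leq|\Sub_{n+1}(\S)|\leq L_q(n+1,T)\leq qL_q(n,T),
\]
where the last step drops the final coordinate of a vector in $[q]^{n+1}$. By
part (i), $T\geq\tau_q(n,hM/(2q))$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Probabilistic Tools for Estimating $L_q(n,T)$}\label{subsec:prob}

We keep the parameters of \cite{LYG}. Let $\mu_q=(q+1)/2$ and
$\sigma_q^2=(q^2-1)/12$, and put
\[
\psi_q(\theta)\triangleq\ln\Bigl(\frac1q\sum_{j=1}^qe^{\theta j}\Bigr),\qquad
I_q(\gamma)\triangleq\sup_{\theta\in\mathbb R}\{\theta\gamma-\psi_q(\theta)\}.
\]
The distribution $p_j=e^{\theta j-\psi_q(\theta)}/q$ on $[q]$ has mean
$\psi_q'(\theta)$ and variance $\psi_q''(\theta)>0$. It is uniform at
$\theta=0$, and it tends to the point mass at $1$ as $\theta\to-\infty$. Thus
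$\theta\mapsto\gamma=\psi_q'(\theta)$ is an increasing bijection from
$(-\infty,0)$ onto $(1,\mu_q)$. For corresponding $\theta$ and $\gamma$,
concavity and differentiation give
\[
I_q(\gamma)=\theta\gamma-\psi_q(\theta)=\ln q+\sum_{j=1}^qp_j\ln p_j,
\qquad I_q'(\gamma)=\theta<0.
\]
In particular, $I_q$ decreases continuously and strictly from $\ln q$ to $0$ on
$(1,\mu_q)$.

\subsection{Codes with Linear Redundancy}

The main theorem is the following. For $q\geq3$, it is \cite[Theorem 17]{LYG}.

\begin{theorem}\label{the:fix}
Fix $q\geq2$, $R\in(0,1)$ and $A>0$, and let $M_n=\lfloor Aq^{Rn}\rfloor$. Define
$\gamma\in(1,\mu_q)$ by $I_q(\gamma)=(1-R)\ln q$, and let
$\theta=I_q'(\gamma)<0$. As $n\to\infty$,
\begin{align*}
\tau_q(n,M_n)&=\gamma n+\frac{1}{2|\theta|}\ln n+O_{q,R,A}(1),\\
\tau_q^{\del}(n,M_n)&=\gamma n+\frac{3}{2|\theta|}\ln n+O_{q,R,A}(1).
\end{align*}
In particular,
$\tau_q^{\del}(n,M_n)-\tau_q(n,M_n)=(\ln n)/|\theta|+O_{q,R,A}(1)$.
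\end{theorem}

\subsection{Codes with Sublinear Redundancy}

For completeness, we collect \cite[Theorems 18, 21 and 22]{LYG} in one
statement, whose proof is in the Appendix. Here $\Phi$ is the standard normal
distribution function.

\begin{theorem}\label{the:rest}
Fix $q\geq3$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $M_n=\lfloor q^{n-s_n}/n\rfloor$, where $s_n\to\infty$ and
$s_n=o(n)$. Define $\gamma_n\in(1,\mu_q)$ by $nI_q(\gamma_n)=s_n\ln q$, let
$\theta_n=I_q'(\gamma_n)$, and put
\[
T_n(b)\triangleq n\gamma_n+\frac{\frac12\ln(4\pi s_n\ln q)+\ln b}{|\theta_n|}.
\]
Then
$T_n(q-1)-o(1/|\theta_n|)\leq\tau_q^{\del}(n,M_n)\leq T_n(q)+o(1/|\theta_n|)$.
\item[(ii)] Let $M_{n,c}=\lfloor q^{n-c}/n\rfloor$ with $c$ fixed. If
$c<\log_q(q-1)$, then $\tau_q^{\del}(n,M_{n,c})=+\infty$ for all large $n$.
Moreover,
\begin{align*}
\tau_q^{\del}(n,M_{n,c})&\geq\mu_qn+\sigma_q\Phi^{-1}\bigl((q-1)q^{-c}\bigr)\sqrt n-O_{q,c}(1)
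&&\text{if }c>\log_q(q-1),\\
\tau_q^{\del}(n,M_{n,c})&\leq\mu_qn+\sigma_q\Phi^{-1}(q^{1-c})\sqrt n+O_{q,c}(1)
&&\text{if }c>1.
\end{align*}
\item[(iii)] Define $\rho_q\in(1,\mu_q)$ by $I_q(\rho_q)=\ln(q/2)$. Then
$\rho_q<3/2$ and
\[
\tau_q^{\del}(n,M_{n,1})\leq(q+1-\rho_q)n-\frac{\ln n}{2|I_q'(\rho_q)|}+O_q(1).
\]
\end{enumerate}
\end{theorem}

\section{Proof of the Main Theorem}\label{sec:proof}

By Theorem \ref{the:bound}, it remains to estimate $L_q(n,T)$. In the next
lemma, $\theta$ does not move with $T$, so $T$ enters the estimate only through
the factor $e^{|\theta|\Delta}$.

\begin{lemma}\label{lem:count}
Fix $q\geq2$ and $\theta<0$, and let $\gamma=\psi_q'(\theta)$. For any sequence
of integers $T=\gamma n+\Delta$ with $\Delta=o(\sqrt n)$,
\[
L_q(n,T)\sim
\frac{q^ne^{-nI_q(\gamma)}}{(1-e^\theta)\sqrt{2\pi n\psi_q''(\theta)}}\,
e^{|\theta|\Delta}.
\]
\end{lemma}

\begin{proof}
By its definition, $L_q(n,T)$ is the coefficient of $z^T$ in
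$(z+\cdots+z^q)^n/(1-z)$. Put
\[
\varphi(u)\triangleq\sum_{j=1}^qp_je^{\ii u(j-\gamma)},\qquad
g(u)\triangleq\frac{1-e^\theta}{1-e^{\theta+\ii u}}.
\]
On the circle $z=e^{\theta+\ii u}$, we have
$z+\cdots+z^q=qe^{\psi_q(\theta)+\ii u\gamma}\varphi(u)$. Cauchy's formula on
this circle, with the substitution $u=v/\sqrt n$, gives the identity
\begin{equation}\label{eq:int}
L_q(n,T)=\frac{q^ne^{-nI_q(\gamma)+|\theta|\Delta}}{2\pi(1-e^\theta)\sqrt n}
\int_{-\pi\sqrt n}^{\pi\sqrt n}
\varphi\Bigl(\frac v{\sqrt n}\Bigr)^{n}g\Bigl(\frac v{\sqrt n}\Bigr)
e^{-\ii v\Delta/\sqrt n}\,dv.
\end{equation}
Since $(p_j)$ has mean $\gamma$, we have
$\varphi(u)=1-\psi_q''(\theta)u^2/2+O_q(|u|^3)$. For each fixed $v$, the
integrand therefore tends to $e^{-\psi_q''(\theta)v^2/2}$. Moreover,
$|g|\leq1$, and for $|u|\leq\pi$,
\[
|\varphi(u)|^2=\sum_{j,k}p_jp_k\cos\bigl((j-k)u\bigr)
\leq1-2p_1p_2(1-\cos u)\leq e^{-4p_1p_2u^2/\pi^2},
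\]
where we used $1-\cos u\geq2u^2/\pi^2$. Hence the integrand has modulus at most
$e^{-2p_1p_2v^2/\pi^2}$. By dominated convergence, the integral tends to
$\sqrt{2\pi/\psi_q''(\theta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:fix}]
We first show that, for fixed $B>0$ and $a\in\mathbb R$,
\begin{equation}\label{eq:inv}
K_n\sim Bn^aq^{Rn}\quad\Longrightarrow\quad
\tau_q(n,K_n)=\gamma n+\frac{a+1/2}{|\theta|}\ln n+O(1).
\end{equation}
The choice of $\gamma$ means that $q^ne^{-nI_q(\gamma)}=q^{Rn}$. So for integers
$T=\gamma n+\frac{a+1/2}{|\theta|}\ln n+d_n$ with $d_n$ bounded, Lemma
\ref{lem:count} reads
\[
L_q(n,T)/K_n\sim\kappa e^{|\theta|d_n},
\]
where $\kappa>0$ depends only on $q$, $R$ and $B$. Choose a constant $D$ with
$\kappa e^{-|\theta|D}<1<\kappa e^{|\theta|D}$. For large $n$, the ratio is below
$1$ when $d_n\in(-D-1,-D]$ and above $1$ when $d_n\in[D,D+1)$. As $L_q(n,T)$ is
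nondecreasing in $T$, Theorem \ref{the:bound}(i) gives \eqref{eq:inv}.

Applied to $M_n$ with $a=0$, \eqref{eq:inv} is the claimed formula for
$\tau_q(n,M_n)$. Applied to $M_n/2$, it shows that
$h=\tau_q(n,M_n/2)-n\sim(\gamma-1)n$. Since $\gamma>1$, both $hM_n/(2q)$ and
$qnM_n$ satisfy the hypothesis of \eqref{eq:inv} with $a=1$. Thus both bounds on
$\tau_q^{\del}(n,M_n)$ in Theorem \ref{the:bound}(ii) equal
$\gamma n+\frac3{2|\theta|}\ln n+O_{q,R,A}(1)$.
\end{proof}

\section{Conclusion}\label{sec:con}

For fixed $q$ and a fixed rate in $(0,1)$, correcting one deletion costs the
same synthesis time as multiplying the code size by $n$, up to a bounded number
of cycles. A checksum with $qn$ values gives one direction, and the insertion of
skipped symbols gives the other. Near the optimum, each cycle multiplies the
number of available strands by $e^{|\theta|}+o(1)$, which accounts for the cost
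$(\ln n)/|\theta|$. Our argument does not identify the $O(1)$ term of
$\tau_q^{\del}(n,M_n)$, and it does not narrow the gaps left in \cite{LYG} for
sublinear redundancy.

\appendices
\section{Proof of Theorem \ref{the:rest}}

When the rate tends to $1$, constant factors in the code size matter, so here we
pack deletion balls as in \cite{LYG}. Let $r(\bm x)$ be the number of runs of
$\bm x$, that is, of its maximal constant substrings. Two deletions from $\bm x$
give the same sequence exactly when they occur in the same run, so
$|\D_1(\bm x)|=r(\bm x)$. If $\S\in\Sigma_q^T$ and $\C\subseteq\Sub_n(\S)$ is
single-deletion correcting, Lemma \ref{lem:rank}(i) therefore gives
\begin{equation}\label{eq:runs}
q\sum_{\bm x\in\C}r(\bm x)\leq qL_q(n-1,T)\leq L_q(n,T+q),
\end{equation}
where the last step appends an arbitrary coordinate.

Put $\beta=(q-1)/q$. For $\bm Y$ uniform on $\Sigma_q^m$, the variable
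$r(\bm Y)-1$ is binomial with parameters $m-1$ and $\beta$. We use Hoeffding's
inequality \cite{Hoe}: a binomial variable with $m$ trials is at distance at
least $\eps m$ from its mean with probability at most $2e^{-2\eps^2m}$.

\begin{proof}[Proof of part (i)]
Since $I_q(\gamma_n)\to0$, we have $\theta_n\to0$, and Taylor's formula gives
\[
s_n\ln q=n\bigl(\theta_n\psi_q'(\theta_n)-\psi_q(\theta_n)\bigr)
\sim n\sigma_q^2\theta_n^2/2.
\]
Hence $|\theta_n|\sqrt n\to\infty$, and
$T_n(b)-n\gamma_n=O(\sqrt{n/s_n}\ln s_n)=o(\sqrt n)$ for fixed $b>0$.

Apply \eqref{eq:int} with $\theta=\theta_n$ and $\Delta=o(\sqrt n)$. As
$p_1p_2\to q^{-2}$, a fixed Gaussian still dominates the integrand. The
remainder in the expansion of $\varphi$ is uniform in $\theta$, and
\[
\Bigl|\frac1{g(v/\sqrt n)}-1\Bigr|
=\frac{|1-e^{\ii v/\sqrt n}|}{e^{|\theta_n|}-1}
\leq\frac{|v|}{|\theta_n|\sqrt n}\to0.
\]
The integral thus tends to $\sqrt{2\pi}/\sigma_q$. Also,
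$q^ne^{-nI_q(\gamma_n)}\sim nM_n$ and
$(1-e^{\theta_n})\sigma_q\sqrt{2\pi n}\sim\sqrt{4\pi s_n\ln q}$. It follows that
\begin{equation}\label{eq:high}
L_q(n,T)\sim b\,nM_n\qquad\text{for integers }T=T_n(b)+O(1).
\end{equation}

For fixed $b>q$, Theorem \ref{the:bound} and \eqref{eq:high} give
$\tau_q^{\del}(n,M_n)\leq T_n(b)$ for large $n$. For fixed $0<b<q-1$, choose
$\eps>0$ with $q(\beta-\eps)>b$. Only $q^ne^{-\Omega(n)}=o(M_n)$ sequences have
fewer than $(\beta-\eps)n$ runs. For a code of size $M_n$, \eqref{eq:runs} then
forces $L_q(n,T+q)\geq(q(\beta-\eps)-o(1))nM_n$, so $T>T_n(b)$ for large $n$ by
\eqref{eq:high}. Since $T_n(b)-T_n(b')=\ln(b/b')/|\theta_n|$, letting
$b\downarrow q$ and $b\uparrow q-1$ proves the two bounds.
\end{proof}

\begin{proof}[Proof of part (ii)]
We weight the sequences of length $n-1$ by their runs, following \cite{KK,LYG}.
The function $f(r)=\max\{\beta n/r-1,0\}$ is nonincreasing, and a deletion does
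not increase the number of runs. So
$\beta n-r(\bm x)\leq\sum_{\bm y\in\D_1(\bm x)}f(r(\bm y))$. For a
single-deletion correcting code $\C$ and $\bm Y$ uniform on $\Sigma_q^{n-1}$,
this yields
\[
\beta n|\C|-\sum_{\bm x\in\C}r(\bm x)\leq q^{n-1}\E f(r(\bm Y))
=O_q(q^n/\sqrt n).
\]
Indeed, $f(r)\leq2|\beta n-r|/(\beta n)$ for $r\geq\beta n/2$, and
$\E|\beta n-r(\bm Y)|=O(\sqrt n)$ by the variance of the binomial distribution.
The event $r(\bm Y)<\beta n/2$ has exponentially small probability, and
$f\leq n$. For $|\C|=M_{n,c}$, \eqref{eq:runs} now gives
\[
1\geq L_q(n,T+q)/q^n\geq(q-1)q^{-c}-O(n^{-1/2}).
\]
If $c<\log_q(q-1)$, this is impossible for large $n$.

The Berry--Esseen theorem \cite[Chapter V]{Pet}, for a sum of $n$ independent
uniform variables on $[q]$, states that
\[
\sup_{T\in\mathbb Z}\Bigl|\frac{L_q(n,T)}{q^n}
-\Phi\Bigl(\frac{T-\mu_qn}{\sigma_q\sqrt n}\Bigr)\Bigr|=O_q(n^{-1/2}).
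\]
As $\Phi'$ is positive and continuous, we get
$\tau_q(n,K_n)=\mu_qn+\sigma_q\Phi^{-1}(\alpha)\sqrt n+O(1)$ whenever
$K_n/q^n=\alpha+O(n^{-1/2})$ with fixed $\alpha\in(0,1)$. Taking
$\alpha=(q-1)q^{-c}$ gives the lower bound. Taking $K_n=qnM_{n,c}$ and
$\alpha=q^{1-c}$ gives the upper bound by Theorem \ref{the:bound}(ii).
\end{proof}

\begin{proof}[Proof of part (iii)]
We use the construction of \cite{LYG}, which builds on \cite{CKK12,CKK16}, with a
shorter count. A \emph{composition class} consists of all rearrangements of one
sequence in $\Sigma_q^n$. Since $\Syn(\bm x)\equiv n+\sum_ix_i\pmod q$, Lemma
\ref{lem:vt} splits each class into at most $n$ single-deletion correcting codes.

The class of sequences in $\{0,1\}^n$ with $k$ ones needs only
$m=\max\{k,n-k\}+1$ codes, given by $\sum_iix_i\bmod m$. To see this, note that
$k$ reveals the deleted symbol. Restoring a $0$ raises $\sum_iix_i$ by the number
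of ones to its right, and restoring a $1$ raises it by $k$ plus the number of
zeros to its left. Either number lies between $0$ and $m-1$ and determines the
restored sequence. For large $n$, the classes with $n/3\leq k\leq2n/3$ have
$m\leq3n/4$ and together contain at least $2^{n-1}$ sequences.

Let $T=(q+1)n-\tau_q(n,2^{n-3})$ and $\B=\Sub_n(\A_{q,T})$. The reflection
$w_i\mapsto q+1-w_i$ turns the condition $\|\bm w\|>T$ into
$\|\bm w\|<\tau_q(n,2^{n-3})$, so $\B$ misses fewer than $2^{n-3}$ sequences.
Within each class, intersect the codes above with $\B$ and keep a largest
intersection. This keeps a fraction at least $1/n$ of the members of $\B$ in
every class, and at least $4/(3n)$ in the binary classes just described. The kept
codes have total size at least
\[
\frac{q^n-2^{n-3}}n+\frac{2^{n-1}-2^{n-3}}{3n}=\frac{q^n}n.
\]
For some value of $\sum_ix_i\bmod q$, the union of the kept codes with that value
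has size at least $q^n/(qn)$. This union corrects one deletion, because the
symbol sum identifies the deleted symbol and hence the class. Therefore
$\tau_q^{\del}(n,M_{n,1})\leq T$, and Theorem \ref{the:fix} with $R=\log_q2$ and
$A=1/8$ gives the stated bound.

Finally, $\sum_{j=1}^qe^{\theta j}>e^\theta+e^{2\theta}\geq2e^{3\theta/2}$ for
every $\theta$. At the $\theta$ with $\psi_q'(\theta)=3/2$, this gives
$I_q(3/2)<\ln(q/2)$, so $\rho_q<3/2$.
\end{proof}

\end{document}
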